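# ON THE DISTRIBUTION OF SAMPLE FREQUENCIES IN PARTIALLY OBSERVED FINITE-STATE CONTROL PROCESSES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A system moves at times $t=0,1,\dots$ among the states $0,\dots,L$. A controller, who does not see the state, takes one of the decisions $d_1,\dots,d_K$ at each time and then receives a signal from a finite set. Write $Y_t$, $\Delta_t$ and $O_{t+1}$ for the state, the decision and the signal. Given any past ending in $Y_t=i$, $\Delta_t=d_k$, the event $\{Y_{t+1}=j,\ O_{t+1}=o\}$ has probability $q_{ij}(k,o)$. The distribution $p$ of $Y_0$ is fixed. Nothing is assumed about recurrence or about the information carried by the signals.

A *rule* chooses $\Delta_t$ as a measurable function of $O_1,\dots,O_t$ and of a uniform random variable drawn before the start. It is *deterministic* if it ignores that variable. Let $C$ be the class of all rules.

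Let $\varphi(j,k)$ be points in the closed unit ball $B$ of a Euclidean space, and put $\varphi_t=\varphi(j,k)$ when $Y_t=j$, $\Delta_t=d_k$. If these points are distinct coordinate vectors, then $T^{-1}\sum_{t<T}\varphi_t$ is the vector of sample frequencies of states and decisions.

Derman [4] treated the case in which the state is observed. He proved that the limit points of the expected frequencies lie in the convex hull of those given by deterministic stationary rules. With a view to criteria that depend on the sample frequencies themselves, he added a strong law. Such a criterion may be a variance, a risk measure or the expectation of a nonlinear utility, and to optimize it one must know which *distributions* of the frequencies are attainable. We show that the set of these distributions converges as the horizon grows, even when the state is hidden, and we identify simple rules that generate the limit.

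We treat other averages, and intermediate times, together. A *weighting* is a sequence $\theta_t\ge0$ with sum 1. Its variation is
$$\delta(\theta)=\theta_0+\sum_{t\ge0}|\theta_{t+1}-\theta_t|.$$
This equals $2/T$ for the average of $T$ terms and $2\lambda$ for the discounted weights $\lambda(1-\lambda)^t$. Lay intervals of lengths $\theta_0,\theta_1,\dots$ end to end in $[0,1]$. Let $X^\theta$ be the path that starts at 0 and has velocity $\varphi_t$ on the interval with index $t$, so that $X^\theta(1)=\sum\theta_t\varphi_t$.

The path lies in the compact space $\mathcal X$ of 1-Lipschitz paths starting at 0, with the uniform norm. The distance between two distributions on $\mathcal X$ will be the least expected distance under a coupling; it metrizes weak convergence. Sets of distributions are compared by the Hausdorff distance. Let $H^\theta$ be the convex set of distributions of $X^\theta$ under the rules in $C$.

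The simple rules are built from two parts.

A *tree* is a deterministic rule together with a bounded stopping time of the signals. Its *leaves* are the signal strings at which it stops.

An *automaton* has finitely many memory states, one of them initial. Its memory $e_t$ determines $\Delta_t$, and $(e_t,O_{t+1})$ determines $e_{t+1}$. Then $(Y_t,e_t)$ is a finite Markov chain. If $D$ is a common multiple of the periods of its recurrent classes, the distribution of $(Y_{nD},e_{nD})$ has a limit as $n\to\infty$, the same for all such $D$. A *run* of the automaton is the idealized operation that produces a terminal pair $(Y,e)$ with this limit distribution. The *average* $F$ of the run is the stationary mean of $\varphi_t$ on the recurrent class containing $(Y,e)$.

A *phase* consists of a tree, a run of an automaton selected by the leaf, and a second tree selected by the leaf and the terminal memory. Its *record* consists of the two leaves and the terminal memory. A *program* is a sequence of $N$ phases, each selected by the records of the earlier ones. Write $[z_1,\dots,z_N]$ for the path in $\mathcal X$ with velocity $z_m$ on $((m-1)/N,m/N)$. The distribution of a program is that of $[F_1,\dots,F_N]$, where $F_m$ is the average of its $m$th run. It has finite support and is found by linear algebra. Let $H_N$ be the convex hull of the distributions of all $N$-phase programs, and let $\bar H$ be the closure of $\bigcup_N H_N$.

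THEOREM 1. *Let the sets of states, decisions and signals be finite.*

(a) *$H^\theta\to\bar H$ as $\delta(\theta)\to0$.*

(b) *For every $N$, the distance between $H_N$ and $\bar H$ is at most $5N^{-1/2}$.*

Thus every continuous criterion of the distribution has a limiting optimal value, and the limit is the same for long horizons and for vanishing discount. The bound in (b) depends neither on the model nor on the dimension. Section 4 shows that its order is exact. In Section 3 we deduce that, to any given accuracy, a randomized stationary controller needs only an amount of memory that is bounded independently of the horizon.

The closest earlier results concern the *expected* average reward under partial observation. Rosenberg, Solan and Vieille [11] proved that its optimal value converges. Renault [9] allowed arbitrary decision sets, and Renault and Venel [10] allowed all weightings of small variation. Venel and Ziliotto [13], [14] treated pathwise lower limits and weights that depend on the observed history. Chatterjee, Saona and Ziliotto [3] proved that a single automaton is nearly optimal. Criteria involving the sample frequencies have been studied when the state is observed, for example in [8] and [12]. For hidden states, Bäuerle and Rieder [1] give a dynamic program for nonlinear utilities at a fixed horizon or discount. Its state is the joint distribution of the hidden state and the accumulated cost.

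In the linear theory it suffices to reach a good regime and remain there. This fails for nonlinear criteria. We show that, for maximizing the expectation of a continuous function $g$ of the average, a single automaton suffices in every finite model if and only if $g$ is convex.

A second argument gives the convergence, without a description of the limit, under weaker assumptions.

THEOREM 2. *Let the set of states be finite. Let the decisions and signals range over standard Borel spaces, with a measurable transition law and a measurable $\varphi$ taking values in $B$. Then $H^\theta$ converges to a compact convex set as $\delta(\theta)\to0$.*

Neither theorem gives a rate in $\delta(\theta)$. No rate can be computed from the data, since even the limiting expected reward cannot be approximated algorithmically [6].

**2. Proof of Theorem 1.** We first solve a linear problem having both an average and a terminal reward. Separation then shows that one phase can imitate any long stretch of a rule, both in its mean frequencies and in the information that it leaves behind. Over $N$ such stretches the discrepancies nearly form a martingale.

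Let $r(j,k)\in[-1,1]$, write $r_t$ for its value at time $t$, and let $V$ be a nonempty subset of $[-1,1]^{L+1}$. Denote by $F^r$ the average of a run when $r$ replaces $\varphi$. For an initial distribution $b$ put
$$\Psi(b)=\sup E_b\{F^r+v(Y)\}.$$
The supremum is over all phases and all ways of choosing $v\in V$ as a function of the record, and $Y$ is the state at the end of the phase.

LEMMA 1. *For every $\epsilon>0$ there is a $\delta_0>0$, independent of $r$ and $V$, with the following property. Suppose that $\delta(\theta)<\delta_0$ and that $\theta_t=0$ for $t\ge n$. Then, for every deterministic rule and every choice of $v\in V$ as a function of $O_1,\dots,O_n$,*
$$E_p\Big\{\sum_t\theta_t r_t+v(Y_n)\Big\}\le\Psi(p)+\epsilon.\tag{2.1}$$

The use of invariant measures on posterior distributions comes from [10] and [13]. The block automaton in step (iii) follows the idea of [3]. The further point is step (iv), which recovers the information that the automaton has discarded.

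PROOF. The best value of the left side of (2.1), and also $\Psi(p)$, are 1-Lipschitz in $r$ and in $V$, for the uniform and Hausdorff distances. The pairs $(r,V)$ form a totally bounded set. We may therefore fix $r$ and $V$.

(i) *Reduction to an ergodic measure.* Let $Q(k,o)$ be the matrix $(q_{ij}(k,o))$. From a distribution $b$, decision $d_k$ gives signal $o$ with probability equal to the total mass of $bQ(k,o)$. The posterior $b'$ is this vector normalized. Let $Sf(b,k)$ be the expectation of $f(b')$. If $f$ is continuous then so is $Sf$.

Define $\Phi(b)=\sup E_b\,v(Y)$, the supremum being over trees and choices of $v\in V$ at their leaves. Both $\Phi$ and $\Psi$ are suprema of uniformly bounded linear functions, so they are continuous. One decision may be placed in front of a family of trees or phases. Hence
$$S\Phi(b,k)\le\Phi(b),\qquad S\Psi(b,k)\le\Psi(b).\tag{2.2}$$

For a given rule, let $b_t$ be the posterior distribution of $Y_t$. Let $\kappa$ be the mixture, with weights $\theta_t$, of the distributions of $(b_t,\Delta_t)$. By (2.2), $Ev(Y_n)\le E\Phi(b_t)$ for $t\le n$, and $E\Psi(b_t)\le\Psi(p)$. So the left side of (2.1) is at most $\Psi(p)+J(\kappa)$, where
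$$J(\kappa)=\int\{b\cdot r(\cdot,k)+\Phi(b)-\Psi(b)\}\,d\kappa.$$
Moreover $|\int(Sf-f)\,d\kappa|\le\delta(\theta)\sup|f|$. Every weak limit of such measures as $\delta(\theta)\to0$ thus lies in the compact convex set of probability measures for which $\int(Sf-f)\,d\kappa=0$ for all continuous $f$. It suffices to prove $J\le0$ on this set, and hence at its extreme points.

Write an extreme point as $\kappa=\mu(db)\sigma(k\mid b)$. Then $\mu$ is stationary for the chain of posteriors in which decisions are drawn from $\sigma$. It is ergodic, since a decomposition of $\mu$ would decompose $\kappa$.

A bounded stationary supermartingale is a martingale with constant second moment, so its increments vanish. Applied to $\Psi(b_t)$, this and ergodicity show that $\Psi$ is constant $\mu$-almost everywhere.

(ii) *The hidden classes.* Consider the Markov chain $(b_t,Y_t)$ on the pairs $(b,i)$ with $b(i)>0$, defined as follows. The decision is drawn from $\sigma(\cdot\mid b_t)$, the state and signal follow $q$, and $b_t$ is updated by Bayes' formula. This makes sense from any such pair, and we call $b_t$ the *nominal* posterior. The measure $\pi(db,i)=\mu(db)b(i)$ is stationary. Under $\pi$, the nominal posterior is the true conditional distribution of $Y_t$ given $b_0$ and the past decisions and signals.

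Call a set $A$ of pairs invariant if $1_A(b_1,Y_1)=1_A(b_0,Y_0)$ almost surely under $\pi$. Write $A_b=\{i:(b,i)\in A\}$. For invariant $A$, the number $b_t(A_{b_t})$ is the conditional probability of the fixed event $\{(b_0,Y_0)\in A\}$. It is therefore a stationary martingale, and as above
$$b(A_b)=\pi(A)\quad\text{for }\mu\text{-almost every }b.$$
In particular, there are at most $L+1$ disjoint invariant sets of positive measure. Up to a null set, the pairs split into finitely many minimal invariant sets $A^c$, of masses $\beta_c>0$.

Fix $\eta>0$. By compactness, we can choose measurably, from finitely many trees with terminal choices, one for each $b$ whose vector $f_b$ of expected rewards satisfies $b\cdot f_b\ge\Phi(b)-\eta$.

We use the ergodic theorem for stationary Markov chains ([7], Section 17.1): on a minimal invariant set, time averages of a bounded function converge almost surely to its mean on that set. It gives numbers $\rho_c,\gamma_c$ such that, from $\pi$-almost every pair in $A^c$, with probability 1,
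$$n^{-1}\sum_{t<n}r_t\to\rho_c,\qquad n^{-1}\sum_{t<n}f_{b_t}(Y_t)\to\gamma_c.\tag{2.3}$$
For the first limit, note that $r_t$ differs from a function of $(b_t,Y_t)$ by a bounded martingale difference. Integration gives
$$\sum_c\beta_c(\rho_c+\gamma_c)\ge\int\{b\cdot r(\cdot,k)+\Phi(b)\}\,d\kappa-\eta.\tag{2.4}$$

There is a set $G$ with $\mu(G)=1$ such that every $b\in G$ has the following properties.

- The sets $A^c_b$ partition the support of $b$, with $b(A^c_b)=\beta_c$, and $\Psi(b)=\int\Psi\,d\mu$.
- The limits (2.3) hold from $(b,i)$ for every $i\in A^c_b$.
- If $i\in A^c_b$, $\sigma(k\mid b)>0$ and $q_{ij}(k,o)>0$, then $j\in A^c_{b'}$ and $b'\in G$.

Indeed, all requirements except $b'\in G$ hold on a Borel set of full measure. Take for $G$ the points from which the posterior chain almost surely stays in that set. Each possible successor of a point has positive probability, so $G$ contains the successors of its points.

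Call the list of sets $(A^c_b)_c$ the *pattern* of $b$. There are finitely many patterns. For each pattern $u$ occurring in $G$, choose a representative $b^u\in G$.

(iii) *The automaton.* Generate the decisions of $\sigma$ from independent uniform variables, in such a way that a decision of probability zero is never produced. By (2.3), for some $\ell$,
$$\sum_u\sum_c\sum_{i\in A^c_{b^u}}E_{(b^u,i)}\Big|\ell^{-1}\sum_{t<\ell}r_t-\rho_c\Big|<\eta.$$
Fix values of the first $\ell$ uniform variables for which this remains true. For each $u$ we now have a deterministic block of $\ell$ steps, starting from the nominal posterior $b^u$.

The automaton remembers $u$ and the signals of the current block. At the end of the block it replaces $u$ by the pattern of the nominal posterior then reached, and starts again from the representative of the new pattern. It is defined arbitrarily on signal strings that are nominally impossible.

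If a block starts with $Y\in A^c_{b^u}$, the next one starts in the same way, with the same $c$. From such a start, therefore, $EF^r\ge\rho_c-\eta$. We may take $D$ divisible by $\ell$. The run then ends at the beginning of a block, with a known pattern $u'$ and with $Y\in A^c_{b^{u'}}$.

(iv) *Recovery.* After the run, choose $t$ uniformly from $0,\dots,n'-1$. Follow $\sigma$ for $t$ steps from the nominal posterior $b^{u'}$, and then use the tree belonging to $f_{b_t}$. By (2.3), if $n'$ is large, the expected terminal reward is at least $\gamma_c-\eta$ for every $u'$ and every state in $A^c_{b^{u'}}$. This procedure is a finite mixture of trees with terminal choices.

Now start from a true distribution $b\in G$. Run the automaton from the pattern of $b$, and apply the recovery. Class $c$ has probability $\beta_c$, so
$$\int\Psi\,d\mu=\Psi(b)\ge\sum_c\beta_c(\rho_c+\gamma_c)-2\eta.$$
With (2.4) this gives $J(\kappa)\le3\eta$. As $\eta$ is arbitrary, the lemma follows.

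A *labelled phase* is a phase together with a map from its records to signal strings of length $n$. Let $\hat h$ be the resulting string and $\hat Y$ the final state. Write $h_n=(O_1,\dots,O_n)$, and let $P_i,E_i$ refer to the initial state $i$.

LEMMA 2. *For every $\epsilon>0$ there is a $\delta_1>0$ with the following property. Suppose that $\delta(\theta)<\delta_1$ and that $\theta_t=0$ for $t\ge n$, and put $Z=\sum\theta_t\varphi_t$. For every deterministic rule there is a finite mixture of labelled phases such that*
$$\sum_i\Big\{\sum_{h,j}\big|P_i(\hat h=h,\hat Y=j)-P_i(h_n=h,Y_n=j)\big|+|E_iF-E_iZ|\Big\}<\epsilon.\tag{2.5}$$

PROOF. The left side is the norm of the difference of two finite-dimensional vectors, one belonging to the rule and one to the mixture. Suppose that (2.5) fails for all mixtures. Then a linear functional of dual norm at most 1 is larger by at least $\epsilon$ at the rule than at every labelled phase. At the rule it has the form
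$$\sum_iE_i\{v_{h_n}(i,Y_n)+a_i\cdot Z\},\qquad |v_h(i,j)|\le1,\quad|a_i|\le1.$$

Enlarge the state to $(Y_0,Y_t)$, with initial distribution uniform on the diagonal. The decisions, signals and phases are unchanged. Put $r((i,j),k)=a_i\cdot\varphi(j,k)$ and $V=\{v_h\}$. In this model the rule earns at least $\epsilon/(L+1)$ more than $\Psi$. The enlarged model does not depend on the rule or on $\theta$. For small $\delta(\theta)$ this contradicts Lemma 1.

We next turn programs into rules. Let $D$ serve for all automata of an $N$-phase program. Given dates $0=t_0<t_1<\dots<t_N$, carry out the program, ending the $m$th run at the first time not before $t_m$ at which its length is a multiple of $D$. After the last phase use $d_1$.

LEMMA 3. *Fix an $N$-phase program. Suppose that $\eta<1/(3N)$ and $|\sum_{t<t_m}\theta_t-m/N|\le\eta$ for all $m$. Under the rule just described, the distribution of $X^\theta$ is within $2N\eta+o(1)$ of the distribution of the program. Here $o(1)\to0$ as $\delta(\theta)\to0$, uniformly in $\eta$ and the dates.*

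PROOF. Write $\delta=\delta(\theta)$. Each $\theta_t$ is at most $\delta$. Restricting $\theta$ to an interval does not increase its variation. Shifting a sequence of variation at most $\delta$ by $s$ places changes it by at most $s\delta$ in $\ell^1$.

The trees and the overshoots of the dates occupy a bounded number of steps, whose weight tends to zero. The lengths of the runs tend to infinity through multiples of $D$. Hence the joint distribution of the records and terminal pairs converges to that of the program.

For one automaton, let $F$ be the almost sure limit of the averages of $\varphi_t$. With probability tending to 1, it equals the class mean determined by the terminal pair. Let $\epsilon_\ell$ be the largest value of $E|\ell^{-1}\sum_{t<\ell}\varphi_t-F|$ over initial pairs, so that $\epsilon_\ell\to0$. If $w$ is $\theta$ restricted to an initial part of a run, averaging over $\ell$ shifts gives
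$$E\Big|\sum_tw_t(\varphi_t-F)\Big|\le\epsilon_\ell+2\ell\delta.$$
Since the paths are Lipschitz, it follows that during each run $X^\theta$ is uniformly close in mean to motion with velocity $F$. Finally, moving the ends of the runs to the points $m/N$ changes the velocity by at most 2, on a set of length at most $N\eta+o(1)$. The lemma follows.

To prove the theorem, fix $N$ and let $\delta=\delta(\theta)<1/(3N)$. Put $t_0=0$, and let $t_m$ be the least $t$ with $\theta_0+\dots+\theta_{t-1}\ge m/N-\delta$. That sum is at most $m/N$. So the *window* $[t_{m-1},t_m)$ has weight within $\delta$ of $1/N$.

Let $\alpha^m$ be the weighting obtained by restricting $\theta$ to this window, normalizing, and shifting to start at 0. Let $Z_m$ be the corresponding average of $\varphi_t$ over the window. Then
$$\delta(\alpha^m)\le2N\delta,\qquad\|X^\theta-[Z_1,\dots,Z_N]\|\le N^{-1}+(N+1)\delta.\tag{2.6}$$
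For the second bound, the paths differ by at most $(N+1)\delta$ at the points $m/N$, and their difference is 2-Lipschitz.

Let $\epsilon>0$, suppose that $2N\delta<\delta_1$, and let $R$ be a deterministic rule. We construct a mixture of programs that keeps a fictitious signal history, initially empty. In phase $m$ it applies Lemma 2 to $\alpha^m$ and to the continuation of $R$ after the fictitious history. It performs the resulting random phase and appends the label to that history. There are finitely many random choices, and all can be made in advance. Thus the distribution of $[F_1,\dots,F_N]$ belongs to $H_N$.

Couple this process with the process under $R$, starting them in the same state. Let $I_m$ indicate that the two histories and the two states have agreed at the end of each of the first $m$ windows, with $I_0=1$. When $I_{m-1}=1$, couple the next pairs (history, state) maximally, and draw $Z_m$ and $F_m$ from their respective conditional distributions. Otherwise let the processes move independently.

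By (2.5), $P(I_N=0)\le N\epsilon$. The variables $\xi_m=I_{m-1}(Z_m-F_m)$ satisfy $|\xi_m|\le2$. Also by (2.5), their conditional means given the joint past have norm at most $\epsilon$. Subtracting these means leaves a martingale whose final second moment is at most $4N$. Doob's inequality yields
$$E\|[Z_1,\dots,Z_N]-[F_1,\dots,F_N]\|\le4N^{-1/2}+\epsilon+2N\epsilon.\tag{2.7}$$

Up to time $t_N$, every rule is a finite mixture of deterministic rules. Hence (2.6) and (2.7) give
$$\limsup_{\delta(\theta)\to0}\ \sup_{\nu\in H^\theta}\operatorname{dist}(\nu,H_N)\le5N^{-1/2}.\tag{2.8}$$
As $N$ is arbitrary, all points of $H^\theta$ approach $\bar H$ uniformly. Conversely, the compact set $\bar H$ has a finite $\epsilon$-net in $\bigcup H_N$. By Lemma 3 with $\eta=\delta$, each point of this net is approached by $H^\theta$. This proves (a). Part (b) follows from (a) and (2.8).

**3. Corollaries of Theorem 1.** Throughout this section the model is finite.

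COROLLARY 1. *If $U$ is a continuous function of distributions on $\mathcal X$, then*
$$\lim_{\delta(\theta)\to0}\ \sup_{\nu\in H^\theta}U(\nu)=\max_{\nu\in\bar H}U(\nu).$$
*In particular, for continuous $g$ on $\mathcal X$, $\sup_{R\in C}Eg(X^\theta)$ converges to the supremum of $Eg([F_1,\dots,F_N])$ over all programs. If $g$ is 1-Lipschitz, restricting this supremum to $N$ phases lowers it by at most $5N^{-1/2}$.*

This follows from the uniform continuity of $U$. It covers the expected entropy of the hidden frequencies, mean-variance criteria, and conditional value at risk.

Suppose that $p,q,\varphi$ are rational and that $g$ can be evaluated to any accuracy at rational polygons. The programs can then be listed and evaluated. So the limiting value can be computed from below, although by [6] it cannot in general be computed from above.

A *randomized automaton* draws its initial memory and its memory updates at random, with probabilities that do not depend on time. It is the counterpart here of a randomized stationary rule.

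COROLLARY 2. *For each model and each $\epsilon>0$ there is an $M$ with the following property. For every horizon $T$ and every rule, some randomized automaton with at most $M$ memory states gives a distribution of $X^\theta$ within $\epsilon$ of that given by the rule, where $\theta$ is the average of $T$ terms.*

PROOF. Take a finite $\epsilon/3$-net of $\bar H$ in $\bigcup H_N$. It involves finitely many programs. For one of them, with $N$ phases, let $T\ge Nn$ and use a counter that advances from 0 to $Nn$, moving independently with probability $Nn/T$ at each step. Let $t_m$ be the time at which it reaches $mn$.

Then $t_m/T$ has mean $m/N$ and variance at most $1/(Nn)$. So the hypothesis of Lemma 3 fails with probability at most $1/(n\eta^2)$. Choose $\eta$ small and then $n$ large. Conditioning on the dates shows that, for large $T$, the distribution of the program is reproduced within $\epsilon/3$.

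The controller need only remember its program, the counter, the records, its position in the current tree or automaton, and the run length modulo $D$. This memory does not grow with $T$. By Theorem 1(a), all large $T$ are covered. For the finitely many other horizons, the controller can select a deterministic $T$-step rule at random and remember all the signals.

The automaton in Corollary 2 depends on $T$. For convex criteria this dependence disappears. The next statement is an analogue of Corollary 2 of [4], and for linear $g$ it is the finite-memory theorem of [3].

COROLLARY 3. *If $g$ is continuous and convex on $B$, then*
$$\lim_{\delta(\theta)\to0}\ \sup_{R\in C}Eg(X^\theta(1))=\sup Eg(F),\tag{3.1}$$
*where the last supremum is over deterministic automata and $F=\lim T^{-1}\sum_{t<T}\varphi_t$.*

PROOF. An automaton gives a one-phase program, so the left side is at least the right. For any program, convexity gives
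$$Eg\big(N^{-1}(F_1+\dots+F_N)\big)\le\max_mEg(F_m).$$
Take a maximizing $m$. Replace the first $m-1$ runs by long finite runs, of lengths divisible by $D$, and continue the $m$th run forever. The result is one automaton, and the distribution of its average is as close as we wish to that of $F_m$. Now apply Corollary 1.

**4. A counter-example.** One model shows that the order $N^{-1/2}$ cannot be improved and that convexity is necessary in Corollary 3. It has states $0,\dots,4$, two decisions and only one signal. It starts in state 2.

| State | Next state under $d_1$ | Next state under $d_2$ |
|---|---|---|
| 0 | 0 | 0 |
| 1 | 1 or 2, equally likely | 0 |
| 2 | 2 | 3 or 4, equally likely |
| 3 | 3 | 1 |
| 4 | 4 | 1 |

States 3 and 4 may be thought of as two working modes. To draw a new mode, the controller shuts the system down, waits, and restarts it. A restart after $n$ waiting steps destroys the system with probability $2^{-n}$. (Waiting devices of this kind are familiar; see [10].) Under any rule, the modes of successive working periods are independent and equally likely. They are also independent of the process obtained by identifying states 3 and 4.

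Let $\varphi$ be $(1,0)$ in state 3, $(0,1)$ in state 4, and 0 elsewhere. Put $g(z)=2\min(z_1,z_2)$.

Fix a positive integer $c$. For $m=1,2,\dots$, use $d_2$ once, $d_1$ for $m^2$ steps, $d_2$ once, and $d_1$ for $m+c$ steps. The probability of ever reaching 0 is at most $2^{-c}$. Since $\sum m^4/m^6<\infty$, Kolmogorov's strong law shows that otherwise the average of $\varphi_t$ tends almost surely to $(\frac12,\frac12)$. Letting $c\to\infty$, we see that $\bar H$ contains the point mass $\nu_0$ at the path $s\mapsto(s/2,s/2)$. At the end of this path $g=1$.

Under an automaton, randomized or not, *the state $Y$ is constant on each recurrent class*. If the class uses only $d_1$, this is clear. If it uses $d_2$, it does so repeatedly. The decisions do not depend on the states, and any decision string containing $d_2$ three times leads to 0 with positive probability. Hence $Y=0$ on that class. It follows that $g(F)=0$ for every automaton, while the limiting optimal value is 1.

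It also follows that, in a program, each $F_m$ is the value of $\varphi$ at the terminal state of the run. The distribution of $N^{-1}\sum F_m$ is thus a limit of distributions of averages of $\varphi_t$ over $N$ fixed dates, under fixed decision strings.

Consider one such average, and condition on the process with 3 and 4 identified. Let $a_l$ be the fraction of the dates falling in the $l$th working period, and put $a=\sum a_l\le1$. At most $N$ of the $a_l$ are nonzero. The value of $g$ is $a-|W|$, where $W=\sum\pm a_l$ with independent fair signs. Since $EW^4\le3(EW^2)^2$, Hölder's inequality gives
$$E|W|\ge(EW^2/3)^{1/2}\ge a(3N)^{-1/2}.$$
Every $N$-phase program therefore has $Eg\le1-(3N)^{-1/2}$. As $g$ is 2-Lipschitz,
$$\operatorname{dist}(\nu_0,H_N)\ge(12N)^{-1/2}.$$

Finally, let $g$ be any continuous function on $B$ that is not convex. There are $x,y\in B$ with $g(y)\le g(x)$ and
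$$g\big(\tfrac12(x+y)\big)>\tfrac12\{g(x)+g(y)\}.$$
Let $\varphi$ be $x$ in state 3 and $y$ elsewhere. The rules constructed above show that the left side of (3.1) is at least $g(\frac12(x+y))$. Under an automaton, $F$ is $x$ or $y$, and by symmetry it is $x$ with probability at most $\frac12$. So (3.1) fails.

**5. Proof of Theorem 2.** The method is to sample a very long process in a few short windows and then shorten the gaps between them. Bounding waiting times by total boundedness goes back to [11] and [9]. Here the bound must also preserve what the controller knows about the earlier windows.

The closed convex sets of distributions on $\mathcal X$ form a compact space. Each is determined by the suprema over it of the expectations of Lipschitz functions. It is therefore enough to prove that $v_\theta=\sup_REg(X^\theta)$ converges when $g$ is 1-Lipschitz and $g(0)=0$. In this supremum deterministic rules suffice.

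Fix $N$. For $0\le m\le N$, let $\mathcal K_m$ be the set of functions $f(z_1,\dots,z_m,i)$ on $B^m\times\{0,\dots,L\}$ that are bounded by 1 and are 1-Lipschitz in $z$ for the norm $\max|z_l|$. It is compact in the uniform norm. The function $\bar g(z,i)=g([z_1,\dots,z_N])$ belongs to $\mathcal K_N$.

For a nonempty $\mathcal F\subset\mathcal K_m$, let $\Gamma_M\mathcal F$ be the set of all functions
$$(z,i)\mapsto E_i\,f_{h_n}(z,Y_n).$$
Here $0\le n\le M$, the rule is deterministic, and $h\mapsto f_h\in\mathcal F$ is measurable and takes finitely many values. Put $\Gamma\mathcal F=\bigcup_M\Gamma_M\mathcal F$. These operations insert a gap during which no frequencies are counted.

LEMMA 4. *As $M\to\infty$, the Hausdorff distance between $\Gamma_M\mathcal F$ and $\Gamma\mathcal F$ tends to zero uniformly in $\mathcal F\subset\mathcal K_m$.*

PROOF. For fixed $\mathcal F$, the totally bounded set $\Gamma\mathcal F$ has a finite $\epsilon$-net, and this net lies in some $\Gamma_M\mathcal F$. Replacing each $f_h$ by a nearby function shows that $\Gamma_M$ and $\Gamma$ do not increase Hausdorff distances. The nonempty subsets of $\mathcal K_m$ form a totally bounded family, so the convergence is uniform.

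Choose $M$ so that this distance is at most $N^{-2}$ for all $m\le N$. This choice does not involve any weighting.

Let $\delta=\delta(\theta)<1/(3N)$, and take $t_m$, $\alpha^m$ and $Z_m$ as in (2.6). For $\mathcal F\subset\mathcal K_m$, let $\Omega_m\mathcal F\subset\mathcal K_{m-1}$ consist of the functions
$$(z,i)\mapsto E_i\,f_{h_n}\Big(z,\sum_t\alpha^m_t\varphi_t,Y_n\Big),\qquad n=t_m-t_{m-1},$$
with rules and selections as before. These operations also do not increase Hausdorff distances. Put
$$w=\sup\{p\cdot f: f\in\Gamma\Omega_1\Gamma\Omega_2\cdots\Gamma\Omega_N\{\bar g\}\}.$$

Replacing every $\Gamma$ by $\Gamma_M$ lowers $w$ by at most $1/N$. A function in the resulting set is the expected value of $\bar g$, as a function of the initial state, under a deterministic rule whose $m$th window starts between $t_{m-1}$ and $t_{m-1}+NM$. By (2.6), the average over that window differs from $Z_m$ by at most $2N^2M\delta$ on every trajectory. Hence
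$$v_\theta\ge w-2N^{-1}-(2N^2M+N+1)\delta.\tag{5.1}$$

On the other hand, take any deterministic rule and any $N$ successive disjoint windows at fixed dates, with the lengths and weights of $\alpha^1,\dots,\alpha^N$. The expectation of $\bar g$ at their averages is at most $w$. To see this, condition backward at the ends of the windows and gaps. Each continuation value is a measurable function of the observed history with values in some $\mathcal K_m$. By total boundedness, it is a uniform limit of selections taking finitely many values. Inductively, its values lie in the closure of the corresponding set above.

Keep $\theta$ fixed, and let $\ell$ be the greatest length of its windows. Let $\theta'$ be another weighting, with $\delta'=\delta(\theta')$ tending to zero. Under a deterministic rule, let $Z'_1,\dots,Z'_N$ be the window averages for $\theta'$. Draw a date $s_m$ from the $m$th window of $\theta'$ with probabilities proportional to $\theta'$, independently for different $m$ and independently of the process. Put
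$$\tilde Z_m=\sum_t\alpha^m_t\varphi_{s_m+t}.$$

Given the trajectory, the $\tilde Z_m$ are independent and bounded by 1. By (2.6), their means are within $2N\ell\delta'$ of the $Z'_m$. Doob's inequality gives
$$E\|[\tilde Z_1,\dots,\tilde Z_N]-[Z'_1,\dots,Z'_N]\|\le2N^{-1/2}+2N\ell\delta'.$$

The sampled windows are disjoint unless some $s_m$ is among the last $\ell$ dates of its own window. This has probability at most $2N^2\ell\delta'$. Conditioning now on the $s_m$, we obtain
$$Eg([\tilde Z_1,\dots,\tilde Z_N])\le w+4N^2\ell\delta'.$$
Together with (2.6) for $\theta'$, these estimates give
$$\limsup_{\delta(\theta')\to0}v_{\theta'}\le w+2N^{-1/2}+N^{-1}.\tag{5.2}$$

Eliminate $w$ between (5.1) and (5.2), and let $\delta(\theta)\to0$. Since $M$ does not depend on $\theta$,
$$\liminf_{\delta(\theta)\to0}v_\theta\ge\limsup_{\delta(\theta)\to0}v_\theta-2N^{-1/2}-3N^{-1}.$$
Letting $N\to\infty$ completes the proof.
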